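\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{One-Step Samples Are Complete for Safety Certification of Black-Box Stochastic Systems with Bounded Transition Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness of One-Step Safety Certification}
\institute{}
\maketitle

\begin{abstract}
This paper studies what one-step samples can establish about the long-run safety of a black-box discrete-time stochastic system. The dynamics need only be measurable. The verifier knows a coarse graph of possible moves and a bound $\rho$ on the transition density, and must bound the discounted or undiscounted probability of failure. We introduce tolerant barrier certificates. Checking one on uniformly sampled states, with several successors per state, gives a Probably Approximately Correct (PAC) bound for every initial state, with a sample size that does not depend on the horizon. Our main result is a converse. Suppose that the true density is at most $\rho/2$ and that some sound procedure certifies a bound with $Q$ simulator calls. The procedure may be adaptive, may simulate trajectories, and may be designed for the system at hand. Then the same bound has a tolerant barrier certificate that can be checked with $\widetilde O(\rho Q)$ states and $\widetilde O(Q)$ successors per state. For this sampling scheme, the numbers of states and of transitions are optimal in the worst case, up to logarithms. The certificate depends on the system, and we prove that doing without it can cost exponentially more calls. If the transition law is almost everywhere continuous in total variation, a sufficiently fine grid finds a certificate, and this extends to controller synthesis with finitely many inputs.
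\end{abstract}

\section{Introduction}

Autonomous systems increasingly contain learned controllers, switching logic and components that are available only as simulators. Such a system is expected to stay in a \emph{safe set} for a long time, despite random disturbances, and the evidence that it does so must come from finitely many simulated transitions.

Barrier certificates \cite{prajna} reduce long-run safety to an inequality about one step. For a black-box system this inequality can be checked only at sampled states. The usual way to extend it to all states is a known Lipschitz constant \cite{salamati}, which is hard to obtain and does not exist for discontinuous dynamics. Wu et al.~\cite{source} dispense with it. They draw $N$ uniform states and $M$ successors of each, and certify that most states are likely to be safe for one step. They regard quantitative guarantees over longer horizons as generally infeasible in this setting, and propose applying the one-step guarantee recursively.

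Recursion alone does not bound the probability of failure. Suppose that every safe state is mapped to one safe point, except that this point is mapped outside the safe set. Almost every state is then safe for one step, and every trajectory fails within two. Two questions follow. When do one-step samples give a guarantee for whole trajectories? And what is lost by using them in place of Monte Carlo simulation, rare-event splitting, or any other way of querying the simulator?

In this paper, we answer both questions under two pieces of prior knowledge: a coarse graph of possible moves, such as the one given by a bound on the step length, and a bound $\rho$ on the transition density. Neither implies any continuity of the dynamics. The specification is a bound on the discounted probability of failure. It includes infinite-horizon avoidance before a target is reached, and it implies finite-horizon safety bounds.

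The contributions are as follows.
\begin{enumerate}
\item We define \emph{tolerant barrier certificates}. A convex program on the samples of \cite{source} gives a PAC bound for every initial state, with a sample size independent of the discount (Theorem~\ref{thm:sound}). Under a drift condition and in fixed dimension, polynomially many samples certify an exponentially small failure probability over an exponentially long horizon (Section~\ref{sec:ex}).
\item We prove completeness for systems whose density is at most $\rho/2$. If \emph{any} sound procedure certifies a bound with $Q$ calls, then a tolerant barrier certificate proves the same bound and can be checked with $N=\widetilde O(\rho Q)$ and $M=\widetilde O(Q)$ (Theorems~\ref{thm:converse} and~\ref{thm:complete}). In the worst case, $N=\Omega(\rho Q)$ and $NM=\Omega(\rho Q^2)$ are necessary (Theorem~\ref{thm:lower}).
\item We show that the certificate cannot be dispensed with in general: without it, exponentially more calls may be needed (Theorem~\ref{thm:sep}). If the transition law is also almost everywhere continuous in total variation, a fine grid finds a certificate. With finitely many inputs, it also finds a controller meeting any bound that a sound synthesis procedure can reach (Theorem~\ref{thm:grid}).
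\end{enumerate}

\textbf{Related Work.}
PAC guarantees over finite and infinite horizons were recently obtained for known dynamics with an unknown disturbance law \cite{finite,infinite}. For unknown dynamics, existing guarantees use a known Lipschitz constant \cite{salamati}, sometimes together with a bounded density \cite{ismdp}, or are asymptotic \cite{zhang}, or sample whole trajectories \cite{rickard}. The method of \cite{closedloop} avoids Lipschitz continuity by composing one-step PAC reachable sets in a finite game. Converse barrier theorems \cite{ratschan,xue1,xue2} show that a true bound has a certificate, and \cite{xue3} obtains a continuous certificate under uniform absolute continuity. Our converse is statistical: it starts from a bound that is certifiable with $Q$ calls and controls the cost of checking the certificate. To our knowledge, no such result was known for continuous state spaces. For finite models, \cite{akshay} studies the verification of certificates from samples, \cite{ariu} studies policy testing, and \cite{cheng} shows that one-step data can be exponentially more efficient than Monte Carlo for rare events.

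Several ideas are borrowed. Passing from a scenario guarantee to a guarantee for most states, using fresh successors, follows \cite{source}. A density bound converts average errors into uniform errors in \cite{munos}, at the price of a horizon factor. Our certificate is a supersolution of a robust dynamic program \cite{iyengar}, written with a distortion in the style of \cite{wang}. The principle that robustness to statistically indistinguishable models is optimal appears, asymptotically, in \cite{vanparys,li}. The form of Theorem~\ref{thm:complete} resembles the canonical tester theorem for dense graphs \cite{gt}. What is new here is a second component of the certificate, which accounts for the states that sampling misses, and an adversary that attains both components simultaneously.

\textbf{Notations.}
All sets, functions and procedures are Borel measurable. We write $t_+=\max\{t,0\}$. The notation $\widetilde O$ hides logarithmic factors. Probability and expectation for the trajectory started at $x$ are $\Pr_x$ and $\E_x$.

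\section{Preliminaries}

This section states the two problems and recalls the result on scenario optimization that we use.

\subsection{Problem Statement}

Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t),d(t)),
\end{equation}
where $x(t)\in\mathbb R^n$ and the disturbances $d(t)$ are i.i.d. Neither $f$ nor the disturbance law is known. We identify the system with its kernel $P$, where $P(x,\cdot)$ is the law of $f(x,d)$. Every Borel kernel arises in this way.

The space is partitioned into a bounded safe set $\X$ of positive volume, a nonempty unsafe set $\U$, and a target $\T$, which may be empty. Let $\mu$ be the uniform probability measure on $\X$. A trajectory stops when it leaves $\X$. Let $\tau$ be the time at which it stops in $\U$, with $\tau=\infty$ if it never does. For a discount $\gamma\in(0,1]$, the \emph{risk} is
\[
R(x)=\E_x\big[\gamma^\tau 1_{\{\tau<\infty\}}\big].
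\]
For $\gamma=1$ this is the infinite-horizon failure probability. For every $\gamma$ and $T$,
\begin{equation}\label{eq:horizon}
\gamma^T\Pr\nolimits_x[\tau\le T]\le R(x)\le \Pr\nolimits_x[\tau\le T]+\gamma^T .
\end{equation}

The verifier knows a \emph{prior}. It consists of a partition of $\X$ into cells $\C_1,\dots,\C_J$, a nonempty set $\Gamma(i)\subseteq\{0,\dots,J\}$ for each cell, and a number $\rho$ with $\rho\mu(\C_i)\ge2$ for all $i\geq1$. We put $\C_0=\U$.

\begin{definition}
A system is \emph{admissible} if, for all $i\geq1$ and $x\in\C_i$,
\begin{enumerate}
\item[\textnormal{(A1)}] $P(x,\cdot)$ is concentrated on $\T\cup\bigcup_{j\in\Gamma(i)}\C_j$;
\item[\textnormal{(A2)}] $P(x,\mathbb B)\le\rho\,\mu(\mathbb B)$ for all $\mathbb B\subseteq\X$.
\end{enumerate}
It is \emph{strictly admissible} if, moreover, \textnormal{(A2)} holds with $\rho/2$ in place of $\rho$.
\end{definition}

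For instance, (A2) holds for a suitable $\rho$ whenever the next state contains an independent additive noise term with bounded density, whatever the rest of the dynamics does.

Fix a nonempty set $I\subseteq\{1,\dots,J\}$ of initial cells and $p\in[0,1)$. The claim to be certified is
\begin{equation}\label{eq:claim}
R(x)\le p\qquad\text{for all } x\in\C_i,\ i\in I .
\end{equation}

\begin{definition}
A \emph{procedure with $Q$ calls} is a randomized algorithm that makes at most $Q$ simulator calls and then accepts or rejects. Each call names a state $x\in\X$, which may depend on earlier answers, and returns a fresh draw from $P(x,\cdot)$. The procedure is \emph{sound} if it accepts each admissible system violating \eqref{eq:claim} with probability at most $1/3$. It \emph{certifies} $P$ if it is sound and accepts $P$ with probability at least $2/3$.
\end{definition}

Trajectory simulation, splitting and active learning are all procedures in this sense. A procedure that certifies $P$ may be designed with full knowledge of $P$. In contrast, the \emph{one-to-many sample} of \cite{source} is fixed in advance. It consists of $N$ independent states $x_k\sim\mu$ and $M$ independent successors of each. We write $\widehat P_k$ for the empirical law of the successors of $x_k$.

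\begin{problem}[Long-Horizon Certification]\label{prob:1}
From a one-to-many sample, compute a bound on $R$ that holds at every initial state with confidence $1-\delta$, with $N$ and $M$ independent of $\gamma$.
\end{problem}

\begin{problem}[Completeness]\label{prob:2}
If some procedure certifies $P$ with $Q$ calls, can a one-to-many sample certify the same claim, and how large must it be?
\end{problem}

\begin{remark}
Both parts of the prior are needed. If $0\in\Gamma(i)$ for some $i\in I$, one unsampled initial state may fail at once. If (A2) is dropped, take a shortest $\Gamma$-path from $I$ to $0$, of length $\ell$, pick a uniform point in each of its cells, and redefine the system to follow these points. Almost surely no procedure calls any of them, so no $p<\gamma^\ell$ can be certified.

The case $\gamma=1$ is of interest mainly when there is a target. Suppose that $\T=\emptyset$ and that every cell has a $\Gamma$-path to $0$. Mixing into $P$, with arbitrarily small weight, a step along a shortest such path makes failure certain. Hence no $p<1$ can then be certified.
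\end{remark}

\subsection{Scenario Optimization}

Consider minimizing a linear function over a compact convex subset of $\mathbb R^{r}$, subject to $c(\,\cdot\,,\omega_k)\le0$ for $N$ i.i.d.\ scenarios $\omega_k$. Assume that $c(\,\cdot\,,\omega)$ is continuous and convex and that the program is always feasible. Ties are broken by least Euclidean norm.

\begin{proposition}[\cite{cc}]\label{prop:scenario}
Let $\alpha,\delta\in(0,1)$ and $N\ge\frac2\alpha\big(\ln\frac1\delta+r\ln\frac2\alpha\big)+2r$. With probability at least $1-\delta$, the solution violates the constraint of a fresh scenario with probability at most $\alpha$.
\end{proposition}

\section{Long-Horizon Safety Certification with One-to-Many Samples}

In this section we solve Problem~\ref{prob:1}. We first define the certificate and then give the sampled program.

\subsection{Tolerant Barrier Certificates}

Sampling leaves two kinds of error. At a sampled state the successor law is known only approximately, and on some set of small volume it is not known at all. For the first kind we use, for $\eps\in(0,1/2]$, the distortion
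\[
\varphi_\eps(u)=\sin^2\!\big(\min\{\arcsin\sqrt u+\eps,\ \pi/2\}\big),\qquad u\in[0,1].
\]
Roughly, $\varphi_\eps(u)$ is the largest probability that $\eps^{-2}$ samples cannot distinguish from $u$. For the second kind we attach to each cell a number $g_i$, which bounds the risk at a state whose dynamics are completely unknown.

A \emph{pair} $(h,g)$ consists of $h:\X\to[0,1]$ and $g\in[0,1]^J$ with $h\le g_i$ on $\C_i$. We always extend it by $h=1$ on $\U$, $h=0$ on $\T$ and $g_0=1$. Put $G_i=\max_{j\in\Gamma(i)}g_j$ and
\[
e_i(s)=\begin{cases}1,&0\in\Gamma(i),\\[2pt] \rho\sum_{j\in\Gamma(i)}\mu(\C_j\cap\{h>s\}),&\text{otherwise.}\end{cases}
\]
For a law $\nu$ of successors, define
\[
\Phi_\eps(i,\nu)=\int_0^{G_i}\varphi_\eps\big(\nu\{h>s\}\big)\,ds,\qquad
\Psi_\eps(i)=\int_0^{G_i}\min\{1,\ e_i(s)+2\eps^2\}\,ds .
\]
The first is a pessimistic version of the $\nu$-expectation of $h$. The second depends only on the pair and the prior.

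\begin{definition}
A pair is an \emph{$\eps$-tolerant barrier certificate} ($\eps$-TBC) if, for every $i\geq1$,
\begin{align}
\gamma\,\Phi_\eps(i,P(x,\cdot))&\le h(x)\qquad\text{for all }x\in\C_i,\label{eq:b1}\\
\gamma\,\Psi_\eps(i)&\le g_i .\label{eq:b2}
\end{align}
Its \emph{value} is $\max_{i\in I}g_i$.
\end{definition}

The next lemma is what makes recursion valid. A set of small volume on which \eqref{eq:b1} fails adds no error term, however long the system runs.

\begin{lemma}[Repair]\label{lem:repair}
Let $P$ be admissible. Suppose that a pair satisfies \eqref{eq:b2}, and satisfies \eqref{eq:b1} outside a set $\mathbb B$ with $\rho\mu(\mathbb B)\le\sin^2\eps$. Then $R\le g_i$ on every $\C_i$, and $R\le h$ on $\X\setminus\mathbb B$.
\end{lemma}

\subsection{PAC Safety Certification Based on Tolerant Barrier Certificates}

A \emph{template} is a family of pairs $(h_a,g_a)$ that depends affinely on $a$ in a compact convex subset of $\mathbb R^m$ and contains the trivial pair $h\equiv1$, $g\equiv1$. To check one given pair, for example a neural network trained on other data, use the segment from it to the trivial pair, so that $m=1$. With $i_k$ the cell of $x_k$, we solve
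\begin{equation}\label{eq:prog}
\min_{a,\ z\in[0,1]} z\quad\text{s.t.}\quad
\begin{cases}
\gamma\,\Phi_{2\eps}(i_k,\widehat P_k)\le h_a(x_k),&k=1,\dots,N,\\
\gamma\,\Psi_\eps(i)\le g_{a,i},&i=1,\dots,J,\\
g_{a,i}\le z,&i\in I,
\end{cases}
\end{equation}
where $\Phi$ and $\Psi$ are evaluated for $(h_a,g_a)$. This program is convex and always feasible. Denote its solution by $(h^*,g^*,z^*)$. The proofs for this section are in Appendix~\ref{app:sound}.

\begin{theorem}[PAC Long-Horizon Safety Certification]\label{thm:sound}
Let $P$ be admissible, $\gamma\in(0,1]$, $\eps\in(0,1/10]$, $\delta\in(0,1)$ and $\alpha=\sin^2\eps/(2\rho)$. Let
\begin{equation}\label{eq:sizes}
N\ge\frac2\alpha\Big(\ln\frac1\delta+(m+1)\ln\frac2\alpha\Big)+2(m+1),\qquad
M\ge\frac4{\eps^2}\ln\frac{7N}{\eps\delta}.
\end{equation}
\begin{enumerate}
\item[\textnormal{(i)}] With probability at least $1-\delta$, we have $R\le g_i^*$ on every cell $\C_i$, and $\mu\{R\le h^*\}\ge1-2\alpha$. In particular, $R\le z^*$ at every initial state.
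\item[\textnormal{(ii)}] If the template contains a $3\eps$-TBC of value at most $p$, then $z^*\le p$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The statement about $h^*$ has the form of the state-dependent guarantee in \cite[Problem~3]{source}, with the whole trajectory in place of one step.

\section{Completeness of One-Step Safety Certification}

In this section we solve Problem~\ref{prob:2}. We prove a converse theorem, derive the sample size from it, and show that this sample size cannot be improved.

\subsection{A Converse Theorem for Black-Box Systems}

For $Q\ge1$ put
\[
\eps_Q=\big(2000\,Q\ln(eQ)\big)^{-1/2}.
\]

\begin{theorem}[Converse Theorem]\label{thm:converse}
Let $P$ be strictly admissible and $\gamma\in(0,1]$. If some procedure with $Q$ calls certifies \eqref{eq:claim} for $P$, then $P$ has an $\eps_Q$-TBC of value at most $p$.
\end{theorem}

The proof, in Appendix~\ref{app:converse}, solves \eqref{eq:b1}--\eqref{eq:b2} with equality. It then builds an admissible system whose risk is at least $h$ everywhere and at least $g_i$ on a small hidden part of each cell. This system cannot be distinguished from $P$ with $Q$ calls, so soundness forces $g_i\le p$ for $i\in I$.

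\begin{theorem}[Completeness of One-Step Samples]\label{thm:complete}
Under the assumptions of Theorem~\ref{thm:converse}, let $\delta\in(0,1/3]$. There are a tolerance $\eps$, a template with $m=1$, and sample sizes
\[
N=O\Big(\rho\,Q\ln^2\frac{\rho Q}\delta\Big),\qquad M=O\Big(Q\ln^2\frac{\rho Q}\delta\Big)
\]
such that the test ``$z^*\le p$'' accepts $P$ with probability at least $1-\delta$, and accepts each admissible system violating \eqref{eq:claim} with probability at most $\delta$. The template depends on $P$. The implied constants are absolute.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sound} with $\eps=\eps_Q/3$ to the segment between the trivial pair and the certificate of Theorem~\ref{thm:converse}. \qed
\end{proof}

Thus, for a strictly admissible system, \emph{a claim can be certified with finitely many calls if and only if it has an $\eps$-TBC for some $\eps>0$}. Neither $p$ nor $\gamma$ changes in passing from an arbitrary procedure to one-step samples.

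\begin{remark}[Other Claims]
A procedure that certifies $\Pr_x[\tau\le T]\le p$ with $p>0$ also certifies $R\le2p$ for $\gamma=p^{1/T}$, by \eqref{eq:horizon}. One-step samples then certify $\Pr_x[\tau\le t]\le2p^{1-t/T}$. For a hard deadline, our result therefore loses a factor $2e$ in the probability and a factor $\ln(1/p)$ in the horizon.

Suppose instead that the claim is $\int R\,d\nu\le p$, with $\nu$ uniform on the initial cells. The proof of Theorem~\ref{thm:converse} then gives $\int h\,d\nu\le p$. Its pair satisfies \eqref{eq:b1}--\eqref{eq:b2} with equality, so $h\ge g_i\sin^2\eps_Q$ on $\C_i$. In Lemma~\ref{lem:repair} we have $\mu(\mathbb B)\le\frac12\mu(\C_i)\sin^2\eps$, and hence $\int R\,d\nu\le\int h\,d\nu+\frac12\sin^2\eps\sum_i\nu(\C_i)g_i$. Minimizing this expression in \eqref{eq:prog} certifies the bound $3p/2$ with the same sample sizes.
\end{remark}

\subsection{Optimality of the Sample Size}

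The factor $\rho$ and the quadratic dependence on $Q$ are both necessary, for every test based on a one-to-many sample. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound for One-to-Many Samples]\label{thm:lower}
For all integers $J\ge7$ and $q\ge2$, there are a prior with $\rho=6J$, a target and a strictly admissible system with the following properties for $\gamma=1$ and $p=1/4$. Some procedure certifies the system with $O(q)$ calls, where the constant is absolute. Every procedure that certifies it from a one-to-many sample has
\[
N\ge\rho q/18\qquad\text{and}\qquad NM\ge\rho q^2/18 .
\]
\end{theorem}

\section{Finding Certificates and Controllers}

Theorem~\ref{thm:complete} asserts that a suitable certificate exists. In this section we ask when it can be found from samples.

\subsection{Certificates Can Save Exponentially Many Calls}

For merely measurable dynamics, no single procedure is within a polynomial of the best procedure for every system. The proof is in Appendix~\ref{app:sep}.

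\begin{theorem}[Exponential Separation]\label{thm:sep}
For every integer $K\ge3$, there are a prior with $\rho=12K+6$, a target and a family of strictly admissible systems with the following properties for $\gamma=1$ and $p=2^{-K}$. Each member has a $\frac1{12}$-TBC of value at most $p$, and so is certified by $O(K\ln^2K)$ one-step samples once that certificate is given. Every procedure that certifies all members makes at least $2^K/12$ calls.
\end{theorem}

\subsection{Grid Templates and Controller Synthesis}

Mild regularity removes this obstacle, and the verifier does not have to trust that it holds. We treat controlled systems directly.

A controlled system has a kernel $P_u$ for each input $u$ in a finite set $\mathbb A$. It is (strictly) admissible if every $P_u$ is. A call now names a state and an input. A \emph{synthesis procedure} either gives up or outputs a controller, which may be randomized and history dependent. It is \emph{sound} if, on each admissible controlled system, it outputs a controller violating \eqref{eq:claim} with probability at most $1/3$. It \emph{succeeds} on a system if it outputs a controller with probability at least $2/3$. Certification is the case $|\mathbb A|=1$.

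Refine the cells into $m_0$ pieces. The \emph{grid template} consists of all pairs with $h$ constant on each piece, so $m=m_0+J$. The \emph{grid procedure} takes $N$ and $M$ as in \eqref{eq:sizes}, with $\delta/|\mathbb A|^{m_0}$ in place of $\delta$, and draws $M$ successors for each sampled state and each input. It solves \eqref{eq:prog} for each feedback law that is constant on pieces, and returns the law with the least $z^*$.

Call a piece \emph{irregular} if it contains states $x,x'$ such that $P_u(x,\cdot)$ and $P_u(x',\cdot)$ are more than $\sin^2\eps$ apart in total variation for some $u$. The grid \emph{resolves} the system if its irregular pieces have total $\mu$-measure at most $\sin^2\eps/\rho$. The next theorem is proved in Appendix~\ref{app:grid}.

\begin{theorem}[Certification and Synthesis on a Grid]\label{thm:grid}
Let $\gamma\in(0,1]$, $\eps\in(0,1/10]$ and $\delta\in(0,1)$.
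\begin{enumerate}
\item[\textnormal{(i)}] For every admissible controlled system and every grid, with probability at least $1-\delta$ the returned feedback law has $R\le z^*$ at every initial state.
\item[\textnormal{(ii)}] Suppose that the system is strictly admissible and that some sound synthesis procedure with $Q$ calls succeeds on it. If $\eps\le\eps_Q/5$ and the grid resolves the system, then $z^*\le p$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

If each map $x\mapsto P_u(x,\cdot)$ is continuous in total variation at almost every $x$, then every sufficiently fine grid resolves the system, by dominated convergence. If these maps are Lipschitz on each of finitely many polyhedral regions, a cubic grid of mesh $c\,\eps^2/\rho$ suffices, with $c$ depending on the system. The sample size is then polynomial in $\rho Q$ for fixed $n$. The Lipschitz constant affects when the procedure succeeds, but not whether its answer is valid. We make no claim about the running time of the search over feedback laws.

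\section{Example}\label{sec:ex}

This section gives an analytical example of how far beyond the sample size the certified horizon can reach. It uses the classical exponential transform of a drift condition \cite{hajek}. The proof is in Appendix~\ref{app:drift}.

\begin{proposition}\label{prop:drift}
Let $P$ be admissible, $\T=\emptyset$, $\eta\in(0,1]$ and $K\ge1$. Suppose that $V:\X\to[0,\infty)$ satisfies:
\begin{enumerate}
\item $|V(x)-V(y)|\le1$ whenever $x\in\C_i$, $y\in\C_j$ and $j\in\Gamma(i)\setminus\{0\}$;
\item $V\le1$ on the initial cells, and $V\ge K$ on each $\C_i$ with $0\in\Gamma(i)$;
\item $\E[V(f(x,d))]\le V(x)-\eta$ whenever $1\le V(x)<K$.
\end{enumerate}
Then, for every $T\ge1$ and $\gamma=T/(T+1)$, an explicit pair built from $V$ is an $(\eta/16)$-TBC of value at most $13\,Te^{-\eta K/2}$.
\end{proposition}

\begin{example}
For an integer $K\geq2$, tile $\X=[-4K-1,4K+1)^n$ by unit cubes, and let the initial cubes be those in $[-2K,2K)^n$. Suppose that a step has length at most $1$ in the maximum norm and Lebesgue density at most $D$, where $D\ge1$. Let $\Gamma(i)$ list the cubes touching $\C_i$, including $\C_i$ itself, together with $0$ for boundary cubes. Put $\rho=2D(8K+2)^n$.

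Suppose that $\|x\|_\infty$ decreases in expectation by at least $2\eta$ whenever $2K+2\le\|x\|_\infty<4K$. The dynamics are otherwise arbitrary. Proposition~\ref{prop:drift} applies with $V(x)=(\|x\|_\infty-2K)_+/2$. For fixed $n,D,\eta,\delta$, Theorem~\ref{thm:sound} and \eqref{eq:horizon} show that $\widetilde O(K^n)$ one-step samples certify
\[
\Pr\nolimits_x[\tau\le T]\le36\,Te^{-\eta K/2}\qquad\text{for every initial state }x .
\]
The drift condition makes the test succeed; the validity of the test does not depend on it. For $T\approx e^{\eta K/4}$, direct Monte Carlo needs exponentially many trajectories, each exponentially long, to establish this bound at a single state.

The dependence on $n$ is unavoidable. There are $(4K)^{n-1}$ disjoint rows of cubes that cross the initial box parallel to the first axis. Choose one at random, and redefine the system on it to move to the uniform law on the next cube, and from the last cube into $\U$. The result is admissible and fails within $2K+2$ steps from some initial states. A procedure with $Q$ calls touches the row with probability at most $Q/(4K)^{n-1}$. Hence every nontrivial bound for $T\ge2K+2$ requires $Q\ge(4K)^{n-1}/3$.
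\end{example}

\section{Conclusion}

Given a coarse transition graph and a density bound, one-step samples certify long-run safety without any continuity of the dynamics. If the density bound holds with a factor two to spare, they can also check a certificate for every risk bound that any sound simulation procedure can establish. The overhead is optimal for one-to-many sampling in the worst case, up to logarithms.

The density bound excludes degenerate noise, and $\rho$ typically grows exponentially with the dimension. It remains open whether completeness extends to degenerate noise under another natural prior, and whether the logarithmic loss in the horizon for hard deadlines can be removed.

\appendix
\section{Proofs of the Theorems}

\subsection{Auxiliary Lemmas}

Write $\theta(u)=\arcsin\sqrt u$.

\begin{lemma}\label{lem:phi}
The function $\varphi_\eps(u)$ is continuous and concave in $u$, nondecreasing in $u$ and $\eps$, and satisfies $\varphi_\eps\circ\varphi_{\eps'}=\varphi_{\eps+\eps'}$. Moreover,
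\begin{equation}\label{eq:phi}
\min\{1,u+\sin^2\eps\}\le\varphi_\eps(u)\le\min\{u+\eps,\ (\sqrt u+\eps)^2\}.
\end{equation}
If $P$ is strictly admissible, then every pair satisfies
\begin{equation}\label{eq:slack}
\Phi_\eps(i,P(x,\cdot))\le\Psi_\eps(i)\qquad\text{for all }x\in\C_i .
\end{equation}
\end{lemma}

\begin{proof}
Continuity, monotonicity and the composition rule follow from the definition. For $u\ge\cos^2\eps$ we have $\varphi_\eps(u)=1$. For $0<u<\cos^2\eps$,
\begin{equation}\label{eq:deriv}
\varphi_\eps'(u)=\cos2\eps+\sin2\eps\,\cot2\theta(u)=\cos2\eps+\sin2\eps\,\frac{1-2u}{2\sqrt{u(1-u)}} .
\end{equation}
This decreases to $0$, which gives concavity. For $u\le\cos^2\eps$ we also have $\varphi_\eps(u)-u=\sin\eps\,\sin(2\theta(u)+\eps)\ge\sin^2\eps$. The upper bounds hold because $\sin^2$ and $\sin$ are $1$-Lipschitz.

Inequality \eqref{eq:slack} is trivial if $0\in\Gamma(i)$. Otherwise $P(x,\{h>s\})\le e_i(s)/2$ for $s\geq0$, and $\varphi_\eps(u)\le2u+2\eps^2$. \qed
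\end{proof}

\begin{lemma}\label{lem:conc}
Fix a pair and a law $\nu$, and let $\widehat\nu$ be the empirical law of $M$ independent draws from $\nu$. With probability at least $1-(7/\eps)e^{-M\eps^2/4}$,
\[
\Phi_\eps(i,\nu)\le\Phi_{2\eps}(i,\widehat\nu)\le\Phi_{3\eps}(i,\nu).
\]
\end{lemma}

\begin{proof}
It suffices to show that $|\theta(\widehat\nu\{h>s\})-\theta(\nu\{h>s\})|\le\eps$ for all $s$. By the quantile transform, we may assume that $\widehat\nu\{h>s\}=H(\nu\{h>s\})$, where $H(u)$ is the fraction of $M$ independent uniform variables that lie below $u$.

The Bernoulli relative entropy satisfies
\[
\mathrm{KL}(u'\|u)\ge-2\ln\cos(\theta(u')-\theta(u))\ge(\theta(u')-\theta(u))^2,
\]
where the first step is Jensen's inequality. By Chernoff's bound, for fixed $u$ we have $|\theta(H(u))-\theta(u)|\le\eps/2$ except with probability $2e^{-M\eps^2/4}$. Divide $[0,\pi/2]$ into $\lceil\pi/\eps\rceil$ equal intervals, each of length at most $\eps/2$. Apply this bound at the values of $u$ for which $\theta(u)$ is one of the at most $\pi/\eps$ interior division points. Since $H$ is monotone, the deviation is then at most $\eps$ for all $u$. \qed
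\end{proof}

\subsection{The Proofs of Lemma~\ref{lem:repair} and Theorem~\ref{thm:sound}}\label{app:sound}

\begin{proof}[of Lemma~\ref{lem:repair}]
Let $v=g_i$ on $\mathbb B\cap\C_i$ and $v=h$ elsewhere. Fix $x\in\C_i$. By (A1), $v\le G_i$ almost surely under $P(x,\cdot)$. By (A2),
\[
P(x,\{v>s\})\le\min\{1,\ P(x,\{h>s\})+\sin^2\eps\}.
\]
The right-hand side is at most $\varphi_\eps(P(x,\{h>s\}))$ by \eqref{eq:phi}. It is also at most $\min\{1,e_i(s)+2\eps^2\}$ by (A1) and (A2). Integrate over $s\in[0,G_i]$, using the first bound and \eqref{eq:b1} if $x\notin\mathbb B$, and the second bound and \eqref{eq:b2} if $x\in\mathbb B$. In both cases
\[
\gamma\int v(y)\,P(x,dy)\le v(x).
\]
Hence $\gamma^tv(x(t))$, stopped on leaving $\X$, is a nonnegative supermartingale. Since $v=1$ on $\U$, we obtain $R\le v$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sound}]
\textbf{Step 1: Convexity.} The quantity $G_i$ is convex in $a$. If $h_{(1)}\ge\dots\ge h_{(M)}$ are the values of $h_a$ at the successors of $x_k$, then
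\[
\Phi_{2\eps}(i_k,\widehat P_k)=\varphi_{2\eps}(0)\,G_{i_k}+\sum_{j=1}^M\Big(\varphi_{2\eps}\big(\tfrac jM\big)-\varphi_{2\eps}\big(\tfrac{j-1}M\big)\Big)h_{(j)} .
\]
The weights are nonincreasing. The sum is therefore a maximum, over orderings of the successors, of affine functions of $a$. If $0\in\Gamma(i)$, then $\Psi_\eps(i)=1$. Otherwise, since $e_i$ is nonincreasing and vanishes from $G_i$ on,
\[
\Psi_\eps(i)=2\eps^2G_i+\min_{t\in[0,1]}\Big\{(1-2\eps^2)t+\rho\sum_{j\in\Gamma(i)}\int_{\C_j}(h_a-t)_+\,d\mu\Big\}.
\]
Thus all constraints are continuous and convex. The trivial pair with $z=1$ is feasible.

\textbf{Step 2: Part (i).} Regard a state together with its $M$ successors as one scenario. By Proposition~\ref{prop:scenario}, with probability at least $1-\delta$ the solution violates a fresh scenario with probability at most $\alpha$. Fix such a solution, and let $\mathbb B$ be the set on which it violates \eqref{eq:b1}.

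By \eqref{eq:sizes}, the exceptional probability in Lemma~\ref{lem:conc} is at most $\delta/N\le1/2$. So a fresh scenario whose state lies in $\mathbb B$ is violated with conditional probability at least $1/2$. Hence $\mu(\mathbb B)\le2\alpha=\sin^2\eps/\rho$, and Lemma~\ref{lem:repair} applies.

\textbf{Step 3: Part (ii).} Apply Lemma~\ref{lem:conc} to the given $3\eps$-TBC at each sampled state. With probability at least $1-\delta$, it satisfies all $N$ sampled constraints. Since $\Psi_\eps\le\Psi_{3\eps}$, it is then feasible with $z=p$. \qed
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}
Put $\eps=\eps_Q$ and $\ell=\ln(1/\eps)$. Then $\eps\le1/10$ and $\ell\ge2.3$. Also $2\ell\le\ln2000+2\ln Q\le8\ln(eQ)$, so
\begin{equation}\label{eq:budget}
Q\eps^2\ell\le1/400 .
\end{equation}
We assume $\gamma<1$ until Step~6.

\textbf{Step 1: The Candidate Certificate.} Map a pair $(h,g)$ to the left-hand sides of \eqref{eq:b1} and \eqref{eq:b2}. By \eqref{eq:slack}, the result is again a pair. This map is monotone in $(h,g,\gamma)$. It commutes with increasing limits, by monotone convergence and the continuity of $\varphi_\eps$. Iterating from the zero pair therefore gives a pair $(h,g)$ that satisfies \eqref{eq:b1} and \eqref{eq:b2} with equality. It remains to show that $g_i\le p$ for $i\in I$.

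\textbf{Step 2: A Tilted Simulator.} For $x\in\X$, draw $Y\sim P(x,\cdot)$ and an independent uniform $\xi\in[0,1]$, and let
\[
Z=P(x,\{h>h(Y)\})+\xi\,P(x,\{h=h(Y)\}).
\]
This randomized rank is uniform on $[0,1]$. For each $s$, the events $\{h(Y)>s\}$ and $\{Z<P(x,\{h>s\})\}$ agree almost surely. Define
\[
w(u)=\varphi_\eps'(u)\,1_{\{u\ge4\eps^2\}},\qquad P^\circ(x,\mathbb B)=\E[w(Z)1_{\mathbb B}(Y)],\qquad b=\varphi_\eps(4\eps^2).
\]
The measure $P^\circ(x,\cdot)$ has mass $1-b$, and $b\le9\eps^2$ by \eqref{eq:phi}. By \eqref{eq:deriv}, $0\le\varphi_\eps'(u)\le1+\eps/\sqrt u$. Hence $w\le3/2$ and $P^\circ\le\frac32P$. Moreover,
\begin{equation}\label{eq:tilt}
b+P^\circ(x,\{h>s\})=\varphi_\eps\big(\max\{4\eps^2,P(x,\{h>s\})\}\big)\ge\varphi_\eps\big(P(x,\{h>s\})\big).
\end{equation}

The \emph{tilted simulator} answers according to $P^\circ(x,\cdot)$, and returns a special symbol $\bot$ with the remaining probability $b$. We let the procedure reject if it sees $\bot$. By Jensen's inequality, the Hellinger affinity between the true and the tilted answer laws is at least $\int_0^1\sqrt w$, and
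\[
1-\int_0^1\sqrt w=\frac12\Big(b+\int_0^1(1-\sqrt w)^2\Big).
\]
The intervals $[0,4\eps^2]$ and $[\cos^2\eps,1]$ contribute at most $5\eps^2$ to the last integral. Between them, \eqref{eq:deriv} gives
\[
(1-\sqrt w)^2\le(1-w)^2\le8\eps^4+\frac{2\eps^2}{u(1-u)},
\]
which integrates to at most $8\eps^4+2\eps^2(4\ell-\ln4)\le8\eps^2\ell$. The affinity is therefore at least $1-7\eps^2-4\eps^2\ell\ge1-8\eps^2\ell$, at every state.

Conditioning on the internal randomness and on successive answers shows that the two laws of the whole transcript have affinity at least $(1-8\eps^2\ell)^Q$. Their total variation distance is thus at most
\[
\sqrt{1-(1-8\eps^2\ell)^{2Q}}\le4\sqrt{Q\eps^2\ell}\le1/5 .
\]
So the procedure accepts the tilted simulator with probability at least $2/3-1/5$.

\textbf{Step 3: Systems with a Hidden Set.} Let $k=\lfloor1/(36\eps^2)\rfloor$, so that $36\eps^2\le1/k\le72\eps^2$. Since $\mu$ has no atoms, each cell splits into a lower and an upper half of equal volume, such that no value of $h$ on the lower half exceeds a value on the upper half. Split each lower half into $k$ parts of equal volume. For $l=1,\dots,k$, let $\mathbb H_l$ be the union over all cells of the $l$-th parts. The sets $\mathbb H_l$ are disjoint, and
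\begin{equation}\label{eq:hidden}
\rho\,\mu(\mathbb H_l\cap\C_j)=\rho\,\mu(\C_j)/(2k)\ge1/k\qquad(j\geq1).
\end{equation}
Let $v_l=g_j$ on $\mathbb H_l\cap\C_j$ and $v_l=h$ elsewhere, so that $v_l\ge h$. Choose $j(i)\in\Gamma(i)$ with $g_{j(i)}=G_i$. For $x\in\C_i$, define $P_l(x,\cdot)$ as follows.
\begin{enumerate}
\item[(a)] If $x\notin\mathbb H_l$, take $P^\circ(x,\cdot)$ and spread the missing mass $b$ uniformly on $\mathbb H_l\cap\C_{j(i)}$. If $j(i)=0$, put this mass at a point of $\U$ instead.
\item[(b)] If $x\in\mathbb H_l$ and $0\in\Gamma(i)$, move to a point of $\U$.
\item[(c)] If $x\in\mathbb H_l$ and $0\notin\Gamma(i)$, take the uniform law on a subset of $\bigcup_{j\in\Gamma(i)}\C_j$ of measure $1/\rho$ on which $v_l$ is largest.
\end{enumerate}
Each $P_l$ is admissible. This is clear in cases (b) and (c). In case (a), strict admissibility and \eqref{eq:hidden} bound the density by $\frac34\rho+bk\rho\le\rho$.

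\textbf{Step 4: The Risk of $P_l$ Is at Least $v_l$.} We claim that
\begin{equation}\label{eq:sub}
v_l(x)\le\gamma\int v_l(y)\,P_l(x,dy)\qquad\text{for all }x\in\X .
\end{equation}
In case (a), the added mass lies where $v_l=G_i$. By \eqref{eq:tilt}, the right-hand side of \eqref{eq:sub} is at least $\gamma\Phi_\eps(i,P(x,\cdot))=h(x)$. In case (b), it equals $\gamma=g_i$.

In case (c), for $0\le s<G_i$,
\[
P_l(x,\{v_l>s\})=\min\Big\{1,\ \rho\sum_{j\in\Gamma(i)}\mu(\C_j\cap\{v_l>s\})\Big\}.
\]
If $e_i(s)\ge1$, this equals $1$. If $e_i(s)<1$, then $\{h>s\}$ covers less than half of $\C_{j(i)}$, because $\rho\mu(\C_{j(i)})\ge2$. It therefore misses the lower half of that cell. So $\mathbb H_l\cap\C_{j(i)}$ lies in $\{v_l>s\}\setminus\{h>s\}$, and by \eqref{eq:hidden} it adds at least $1/k\ge2\eps^2$ to $e_i(s)$. In both situations the probability is at least $\min\{1,e_i(s)+2\eps^2\}$. Hence the right-hand side of \eqref{eq:sub} is at least $\gamma\Psi_\eps(i)=g_i$.

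Let $R_l$ be the risk of $P_l$. Iterating \eqref{eq:sub} gives $v_l\le R_l+\gamma^t$ for every $t$, and so $R_l\ge v_l$.

\textbf{Step 5: Some $P_l$ Is Accepted.} Choose $l$ uniformly and independently of a run of the procedure with the tilted simulator. This run can be coupled with a run on $P_l$ so that they agree until $\bot$ is returned or a state of $\mathbb H_l$ is called. By \eqref{eq:budget}, the probability that this happens is at most
\[
Q(b+1/k)\le81\,Q\eps^2<1/10 .
\]
Hence some $P_l$ is accepted with probability at least $2/3-1/5-1/10>1/3$. By soundness, this $P_l$ satisfies \eqref{eq:claim}. Since $R_l\ge g_i$ on the nonempty set $\mathbb H_l\cap\C_i$, we conclude that $g_i\le p$ for $i\in I$.

\textbf{Step 6: The Case $\gamma=1$.} The risk increases with the discount. A procedure that is sound for $\gamma=1$ is therefore sound for every $\gamma'<1$. So the pair of Step~1 has value at most $p$ for every $\gamma'<1$. These pairs increase with $\gamma'$. Their limit has value at most $p$ and satisfies \eqref{eq:b1}--\eqref{eq:b2} with equality for $\gamma=1$. \qed
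\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower}}\label{app:lower}

This proof and the next use the following \emph{ladder prior}. There are $J\ge2K+1$ cells of equal volume, $\rho=6J$, $I=\{1\}$ and $\T\ne\emptyset$. The graph is
\[
\Gamma(i)=\begin{cases}\{i+1\},&i\le K,\\ \{1,i+1\},&K<i\le2K,\\ \{1,0\},&i=2K+1,\\ \{1\},&i>2K+1.\end{cases}
\]
``Moving to'' a subset of $\X$ means drawing a uniform point of it. In the systems to be certified, every cell $\C_i$ with $i>K$ moves to $\C_1$. \emph{Adding a leak} $\zeta>0$ means that, with probability $\zeta$, each $\C_i$ with $K<i\le2K$ moves to $\C_{i+1}$ instead, and $\C_{2K+1}$ moves into $\U$. A leak preserves admissibility and changes the law of each answer by at most $\zeta$ in total variation. With a leak, a trajectory from $\C_1$ that cannot reach $\T$ fails almost surely.

\begin{proof}
Take $K=3$ and fix $\F\subset\C_3$ of relative volume $1/q$. In the system $P$, each $\C_i$ with $i\le3$ moves to $\C_{i+1}$, except that states of $\F$ enter $\T$ with probability $1/q$. This system is strictly admissible.

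\textbf{Step 1: Three Conditions Imply the Claim.} Suppose that an admissible system $P'$ satisfies:
\begin{enumerate}
\item[(a)] $P'(x,\F)\ge1/(2q)$ on all but a fraction $1/12$ of $\C_2$;
\item[(b)] $P'(x,\T)\ge1/(2q)$ on all but a fraction $1/24$ of $\F$;
\item[(c)] the averages of $P'(x,\C_6)$ over $\C_5$ and of $P'(x,\U)$ over $\C_7$ are at most $1/(48q)$.
\end{enumerate}
By (A2), a step enters a given fraction $\beta$ of a cell with probability at most $6\beta$. Consider one round, which starts at any state of $\C_1$ and ends on returning to $\C_1$ or leaving $\X$.

With probability at least $1/2$, the first step enters $\T$ or a state of $\C_2$ satisfying the inequality in (a). From such a state, the next step reaches a state of $\F$ satisfying the inequality in (b) with probability at least $\frac1{2q}-\frac6{24q}=\frac1{4q}$. So the round ends in $\T$ with probability at least $1/(16q^2)$.

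By (c) and (A2), from any state of $\C_4$ the system is in $\C_6$ two steps later with probability at most $1/(8q)$. The same bound holds from $\C_6$ to $\U$. So the round ends in $\U$ with probability at most $1/(64q^2)$. The supremum $r$ of the risk on $\C_1$ thus satisfies $r\le\frac1{64q^2}+(1-\frac1{16q^2})r$, which gives $r\le1/4$.

\textbf{Step 2: A Procedure with $O(q)$ Calls.} Draw $c_1$ uniform states from each of $\C_2$ and $\F$, and $c_2q$ successors of each state. Require that at least $3c_2/4$ of the successors of each state lie in $\F$ and in $\T$, respectively. Also draw $c_2q$ uniform states from each of $\C_5$ and $\C_7$, with one successor each, and require that no successor lies in $\C_6\cup\U$.

If (a) or (b) fails, an offending state is drawn except with probability $(23/24)^{c_1}$, and by Chernoff's bound it passes with probability $e^{-\Omega(c_2)}$. If (c) fails, the last test passes with probability at most $e^{-c_2/48}$. The system $P$ passes all tests except with probability $2c_1e^{-\Omega(c_2)}$. For suitable absolute constants $c_1$ and $c_2$, this procedure certifies $P$.

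\textbf{Step 3: The Lower Bound.} Modify $P$ so that $\F$ always moves to $\C_4$, and add a leak $\zeta$. The new system is admissible and has risk $1$ on $\C_1$. Couple the one-to-many samples of the two systems. Apart from the leak, they differ only if a transition from $\F$ to $\T$ is drawn. This has probability at most $\min\{N/(Jq),\,NM/(Jq^2)\}$. The two acceptance probabilities differ by at least $1/3$. Letting $\zeta\to0$ and using $J=\rho/6$ gives both bounds. \qed
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\begin{proof}
The construction is a hidden version of the combination locks used in reinforcement learning. Take the ladder prior with $J=2K+1$. A member of the family is given by \emph{marked} sets $\F_i\subseteq\C_i$. Here $\F_1=\C_1$, $\F_2=\C_2$, and $\F_3,\dots,\F_K$ are arbitrary sets of relative volume in $[1/3,2/3]$. For $i<K$, marked states of $\C_i$ move to $\C_{i+1}$, and unmarked states move to $\C_{i+1}\setminus\F_{i+1}$. Marked states of $\C_K$ enter $\T$, and unmarked ones move to $\C_{K+1}$. All densities are at most $3J=\rho/2$.

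\textbf{Step 1: The Certificate.} Let $\eps=1/12$, $p=2^{-K}$ and $a=p(1-4^{-K})$. For $i\le K$, put $h=p(1-4^{i-K-1})$ on $\F_i$ and $h=p$ on $\C_i\setminus\F_i$. Put $g_1=a$ and $g_2=\dots=g_K=p$. For $i>K$, let $r_i=(1-a)8^{i-2K-1}$, and put $g_i=a+r_i$ and $h=a+r_i/16$ on $\C_i$.

Since $g_{K+1}\le a+8^{-K}=p$, we have $G_i\le p$ for $i\le K$. This gives \eqref{eq:b1} at unmarked states and \eqref{eq:b2} for $2\le i\le K$. From $\F_i$, the next value of $h$ exceeds $s_i=p(1-4^{i-K})$ with probability at most $2/3$. As $\varphi_\eps(2/3)\le3/4$, we get $\Phi_\eps\le s_i+\frac34(p-s_i)$, which is the value of $h$ on $\F_i$. Since $e_1(s)=0$ for $s\ge s_1$, the same estimate gives \eqref{eq:b2} for $i=1$.

For $i>K$ we have $G_i\le a+8r_i$, and $h=a$ at all actual successors. So $\Phi_\eps\le a+8\eps^2r_i\le a+r_i/16$. For $K<i\le2K$ we have $h\le a+r_i/2$ on $\C_1\cup\C_{i+1}$, so $\Psi_\eps(i)\le a+r_i/2+16\eps^2r_i\le g_i$. Finally, $g_{2K+1}=1$.

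Thus the pair is a $\frac1{12}$-TBC of value at most $p$. Theorem~\ref{thm:sound}, with tolerance $1/36$ and $\delta=1/3$, checks it with $N=O(K\ln K)$ and $M=O(\ln K)$.

\textbf{Step 2: Random Marks.} Suppose that a procedure with $Q$ calls certifies every member. Split each of $\C_3,\dots,\C_K$ into $L$ pieces of equal volume, and mark each piece independently with probability $1/2$. With probability $1-o(1)$ as $L\to\infty$, this defines a member $P$ of the family. Let $P'$ be the same system with $\C_2$ unmarked. Started in $\C_1$, the system $P'$ never reaches $\T$, so with any leak it has risk $1$. Letting the leak tend to zero, soundness shows that $P'$ is accepted with probability at most $1/3$.

Reveal the marks only as they are needed, and generate uniform unmarked points by rejection sampling. The expected number of draws per call is at most two. Except with probability $O(Q^2/L)$, every draw in $\C_3,\dots,\C_K$ falls in a previously untouched piece, and the procedure never calls the piece of a rejected draw. Up to this error, the interaction is therefore the following.
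\begin{itemize}
\item A piece first touched by a call receives a fair random mark.
\item A call at a state of $\C_i$, $2\le i<K$, with mark $\beta\in\{0,1\}$ returns a uniform point of $\C_{i+1}$. If its piece is untouched, that piece becomes a \emph{child} of the called piece and receives the mark $\beta\xi$, where $\xi$ is a fresh fair bit.
\end{itemize}
Here $\C_2$ counts as a single piece, and all other calls are answered as the system prescribes.

\textbf{Step 3: Indistinguishability.} Couple these two interactions by using the same points and bits. Under $P'$, all descendants of $\C_2$ are unmarked. The transcript under $P'$ is therefore independent of the bits attached to these descendants. The transcript under $P$ is the same unless the procedure calls a descendant in $\C_K$ whose $K-2$ ancestral bits all equal $1$. This has probability at most $Q\,2^{2-K}$. Letting $L\to\infty$ gives $Q\,2^{2-K}\ge1/3$. \qed
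\end{proof}

\subsection{The Proof of Theorem~\ref{thm:grid}}\label{app:grid}

\begin{proof}
Each of the $|\mathbb A|^{m_0}$ closed-loop systems is admissible. Part (i) follows from Theorem~\ref{thm:sound}(i) and a union bound. We prove part (ii).

\textbf{Step 1: The Converse Theorem with Inputs.} Repeat the proof of Theorem~\ref{thm:converse}, using in Step~1 the equation
\[
h(x)=\gamma\min_{u\in\mathbb A}\Phi_{\eps_Q}(i,P_u(x,\cdot)).
\]
A finite minimum preserves monotonicity and increasing limits. In Steps~2 and~3, modify every $P_u$, with the same hidden set. Then \eqref{eq:sub} holds for every input, so every controller has risk at least $v_l$ in the $l$-th modified system. By Step~5, on some modified system the procedure outputs a controller with probability greater than $1/3$. Soundness forces $g_i\le p$ for $i\in I$. Step~6 is unchanged. Since $5\eps\le\eps_Q$, we obtain a pair of value at most $p$ with
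\[
\gamma\min_u\Phi_{5\eps}(i,P_u(x,\cdot))\le h(x),\qquad\gamma\,\Psi_{5\eps}(i)\le g_i .
\]

\textbf{Step 2: Rounding to the Grid.} On a regular piece $\mathbb D\subseteq\C_i$, put $\bar h=\inf_{\mathbb D}h$, and choose an input $u$ minimizing $\inf_{x'\in\mathbb D}\Phi_{5\eps}(i,P_u(x',\cdot))$. On an irregular piece, put $\bar h=g_i$ and choose any input. Bars will denote quantities computed for the pair $(\bar h,g)$.

Since $\bar h\le h$ on regular pieces, $\bar e_i\le e_i+\eps^2$. Hence $\bar\Psi_{3\eps}\le\Psi_{5\eps}$, which gives \eqref{eq:b2} with tolerance $3\eps$. By \eqref{eq:slack}, it also gives \eqref{eq:b1} on irregular pieces.

For $x,x'$ in a regular piece with chosen input $u$,
\[
P_u(x,\{\bar h>s\})\le\min\{1,\ P_u(x',\{h>s\})+2\sin^2\eps\}\le\varphi_{2\eps}\big(P_u(x',\{h>s\})\big).
\]
Therefore $\bar\Phi_{3\eps}(i,P_u(x,\cdot))\le\Phi_{5\eps}(i,P_u(x',\cdot))$. Multiplying by $\gamma$ and taking the infimum over $x'$ gives \eqref{eq:b1} at $x$. So $(\bar h,g)$ is a $3\eps$-TBC of value at most $p$ for the chosen feedback law, and it lies in the grid template. Theorem~\ref{thm:sound}(ii) completes the proof. \qed
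\end{proof}

\subsection{The Proof of Proposition~\ref{prop:drift}}\label{app:drift}

\begin{proof}
Put $\kappa=\eta/2$, $\eps=\eta/16$, $b=8Te^{-\kappa K}$, $\lambda(x)=e^{\kappa(V(x)-K)}$ and $\lambda_i=\sup_{\C_i}\lambda$. Define
\[
h=\min\{1,\ b+\lambda\},\qquad g_i=\min\{1,\ b+e^{2\kappa}\lambda_i\}.
\]
The value of this pair is at most $(8T+e^{3/2})e^{-\kappa K}\le13\,Te^{-\eta K/2}$.

\textbf{Step 1: Condition \eqref{eq:b1}.} It suffices to consider $x\in\C_i$ with $h(x)<1$. Then $V(x)<K$ and $0\notin\Gamma(i)$. By the first hypothesis, $G_i\le b+e^{3\kappa}\lambda(x)$, and $h\ge b+e^{-\kappa}\lambda(x)$ at all successors.

If $V(x)<1$, then $\gamma\Phi_\eps\le\gamma G_i\le\gamma(b+8e^{-\kappa K})=b\le h(x)$.

If $V(x)\ge1$, we use $\varphi_\eps(u)\le u+\eps$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$, and $e^{3\kappa}-e^{-\kappa}\le8\kappa$ for $\kappa\le1/2$. These give
\begin{align*}
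\Phi_\eps(i,P(x,\cdot))&\le\E[h(f(x,d))]+\eps(e^{3\kappa}-e^{-\kappa})\lambda(x)\\
&\le b+\lambda(x)\big(1-\kappa\eta+\kappa^2+8\kappa\eps\big)=h(x).
\end{align*}

\textbf{Step 2: Condition \eqref{eq:b2}.} It suffices to consider $g_i<1$, so that $0\notin\Gamma(i)$. Then $e_i(s)=0$ for $s\ge b+e^\kappa\lambda_i$, and $G_i\le b+e^{3\kappa}\lambda_i$. Hence
\[
\Psi_\eps(i)\le b+e^\kappa\lambda_i+2\eps^2(e^{3\kappa}-e^\kappa)\lambda_i\le b+e^{2\kappa}\lambda_i=g_i,
\]
because $2\eps^2(e^\kappa+1)\le1$. \qed
\end{proof}

\end{document}
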